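# Exact sequential monitoring of high-dimensional linear models after arbitrary variable selection

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Penalized monitoring procedures use the historical sample twice, to select variables and to serve as a baseline, and their null theory rests on the oracle property. We construct a randomized CUSUM-type detector that does not need this property. For i.i.d. observations, in any dimension, and for any selection rule that can be rerun, the detector is, conditionally on the selected model, exactly a Wiener process observed on a grid. Open- and closed-ended monitoring therefore hold their conditional level in finite samples. Power is studied for a fixed number of selected sub-Gaussian variables and local changes. If selection is consistent, one rerun per block of new data makes the detector asymptotically equivalent to the oracle CUSUM. For an arbitrary rule and a change along the monitored scores, the detector keeps at least half of the signal available when the history is discarded, and at least all of it when there are enough reruns. In a Gaussian example with $m$ historical observations and $p$ covariates, the unadjusted CUSUM fails beyond horizons of order $m/\log p$, and no conditionally valid procedure can detect an immediate local change.

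**KEYWORDS** Sequential change point; High dimension; SCAD; Selective inference; Oracle property

## 1. INTRODUCTION

A sequential change-point procedure inspects data as they arrive and must signal a change quickly while rarely raising a false alarm. The classical theory (Page 1954; Lorden 1971) takes the prechange distribution as known. Chu, Stinchcombe, and White (1996) and Horváth et al. (2004) estimated a linear model from a stable historical sample instead, and controlled the false alarm probability of a cumulative sum (CUSUM) over an infinite horizon.

When the number $p$ of covariates exceeds the historical sample size $m$, the model itself has to be chosen from that sample, for example by the LASSO (Tibshirani 1996) or SCAD (Fan and Li 2001). Ciuperca (2015) studied monitoring after the adaptive LASSO. Ratnasingam and Ning (2021) studied monitoring after SCAD, with critical values taken from a Wiener process whose dimension is the number of selected variables. Both rely on the oracle property, which permits the selected model to be treated as if it had been fixed in advance. That property is asymptotic and is not uniform in the coefficients (Leeb and Pötscher 2008). Its failure is especially harmful in monitoring, because a variable selected by chance looks weaker in new data, and this resembles a structural change.

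Selective inference addresses such effects by conditioning on the selected model. Exact results are available for Gaussian and exponential family models (Fithian, Sun, and Taylor 2014; Lee et al. 2016), and bootstrap approximations are available for black-box rules (Liu, Markovic-Voronov, and Taylor 2022). A recent preprint (arXiv:2612.47301) treats anytime-valid coverage of an effect after an interim selection, for parametric or symmetric outcomes. Conformal martingales give distribution-free change detection (Vovk, Gammerman, and Shafer 2005; Bhattacharyya and Ramdas 2026), but their guarantee is not conditional on a model selected from the baseline data. One can obtain conditional validity by discarding the history after selection and running a self-starting chart (Hawkins 1987). Such a chart cannot see a change at the start of monitoring.

In this article we obtain exact conditional validity without giving up the history. The idea is that any $m$ of the available observations that lead to the same selected model can take over the role of the history. For i.i.d. data the remaining observations are then a fresh sample, even though many of them took part in the original selection. Repeating this exchange yields a detector with an exact Wiener law (Theorem 3.1). For a fixed number of sub-Gaussian variables and local changes, it has the oracle's power when selection is consistent (Theorem 3.2). For changes along the monitored scores, we also bound its power for every selection rule (Theorem 3.3).

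Several ingredients are borrowed. Conditioning backward in time on unordered samples comes from conformal testing (Vovk, Gammerman, and Shafer 2005). Exact tests based on moves that preserve a conditional law go back to Besag and Clifford (1989), and Jin and Ren (2024) use selection-preserving swaps in conformal prediction. Random normal scores are due to Bell and Doksum (1965); for multivariate ranks defined by matching, see Deb and Sen (2023). What is new is the repeated exchange of the history, the independence of the resulting innovations, and the power theory for arbitrary rules.

Section 2 introduces the model and the selection event. Section 3 presents the procedure and the main theorems. Section 4 shows when selection can be ignored and when its cost is unavoidable. Section 5 concludes, and the Appendix contains all proofs.

## 2. PENALIZED REGRESSION AND THE SELECTION EVENT

We observe $Z_i=(x_i,Y_i)\in\mathbb R^p\times\mathbb R$, $i\ge1$. The first $m$ observations form the history. A *selection rule* is any measurable map from the history to a set $\hat S$ of variables, possibly together with their signs. The leading example is the support of a solution of

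$$
\min_{\beta\in\mathbb R^p}\Big\{\frac1{2m}\sum_{i=1}^m(Y_i-x_i^\top\beta)^2+\sum_{j=1}^p p_\lambda(\beta_j)\Big\},
$$

where $p_\lambda$ is the SCAD penalty. Any solver and any method of tuning, including cross-validation, may be used. A randomized rule is covered by fixing its seed.

Fix a set $S$ of $l\ge1$ variables and an event $E$ determined by the history. In the main application $E=\{\hat S=S\}$, and the procedure is run with the realized value of $\hat S$. We write

$$
\pi_m=P(E)>0,\qquad Q_0=P(\,\cdot\mid E),
$$

where $P$ is the law under which all observations are i.i.d.

Let $\beta_S$ be the coefficient of the best linear predictor of $Y$ from $x_S$. Put $e=Y-x_S^\top\beta_S$ and

$$
C=\mathbb E\,x_Sx_S^\top,\qquad D=\mathbb E\,e^2x_Sx_S^\top,\qquad \psi(Z)=D^{-1/2}x_Se.
$$

The score $\psi(Z)$ has mean zero and identity covariance. For a sample $\mathcal R$, define $\hat\psi_{\mathcal R}$ by replacing $\beta_S$ and $D$ with their least squares versions computed from $\mathcal R$. Generalized inverses are used when necessary.

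The asymptotic results, in which $P$, $p$, $S$ and $E$ may depend on $m$, use the following condition.

**A1.** The number $l$ is fixed, $(x_S,Y)$ is sub-Gaussian uniformly in $m$, and the smallest eigenvalues of $C$ and $D$ are bounded away from zero.

**Remark 2.1.** A1 places no restriction on $p$, on the unselected covariates, or on the smallest nonzero coefficient. The linear model need not be correct. Theorem 3.1 does not use A1.

## 3. SEQUENTIAL CHANGE-POINT PROBLEM

The null hypothesis $H_0$ states that $Z_1,Z_2,\dots$ are i.i.d. Under the alternative, their law changes after observation $m+k^*$ for an unknown $k^*\ge0$.

Put $u_k=k/(m+k)$ and fix $\gamma\in[0,1/2)$. If $S$ had been chosen in advance, one would monitor the score CUSUM

$$
W_m^o(k)=\frac{\sqrt m}{m+k}\sum_{i=m+1}^{m+k}\hat\psi_{\rm hist}(Z_i),
\tag{3.1}
$$

with scores fitted on the history. Dividing (3.1) by $u_k^\gamma$ amounts to dividing the sum by the usual weight $g(m,k,\gamma)=\sqrt m(1+k/m)u_k^\gamma$. We call $W_m^o$ the *oracle* detector when $S$ is fixed in advance and the *unadjusted* detector when $S$ has been selected.

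### 3.1. The Detector

New data are processed in blocks of size $b\ge1$. The procedure divides the observations seen so far into an ordered *acting history* of size $m$ and an unordered *reservoir*. Initially the acting history is the real history and the reservoir is empty. Fix integers $J,B\ge0$. Stage $r=1,2,\dots$ has three steps.

1. **Add.** Put block $r$ into the reservoir. Call the result $\mathcal R_r$; it has $rb$ elements.
2. **Compare.** Draw $J$ independent simple random samples of size $b$ from $\mathcal R_r$. For block $r$ and for each of these samples, compute $b^{-1/2}\sum\hat\psi_{\mathcal R_r}(Z_i)$. Match the $J+1$ resulting vectors to $J+1$ independent $N(0,I_l)$ vectors so as to minimize the total squared distance, choosing uniformly among minimizers. Let $\xi_r$ be the normal vector matched to block $r$.
3. **Exchange.** Draw $B$ independent uniform orderings of all $m+rb$ observations. Call an ordering *admissible* if its first $m$ entries satisfy $E$, which is checked by rerunning the selection rule. If one of the $B$ orderings is admissible, take the first such ordering. Its first $m$ entries become the acting history and the rest become the reservoir. Otherwise change nothing.

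The detector is

$$
W_m(k)=\sum_{r\le k/b}w_r\xi_r,\qquad w_r=(u_{rb}-u_{(r-1)b})^{1/2}.
\tag{3.2}
$$

With $B=0$ the history is discarded. With $B\ge1$, successful exchanges move historical observations into the reservoir, where they serve as a baseline.

### 3.2. Open- and Closed-Ended Procedures

Let $W$ be a standard $l$-dimensional Wiener process, and let $c_\alpha(\gamma)$ be the $(1-\alpha)$ quantile of $\sup_{0<u\le1}\|W(u)\|_\infty/u^\gamma$. For a horizon $T\le\infty$, with $u_\infty=1$, define

$$
\Lambda_T=\inf\big\{k\in\{b,2b,\dots\}:\ k\le T,\ \|W_m(k)\|_\infty\ge c_\alpha(\gamma)\,u_T^{1/2-\gamma}u_k^\gamma\big\}.
\tag{3.3}
$$

The procedure is open-ended if $T=\infty$ and closed-ended otherwise.

**Theorem 3.1.** *Suppose that $H_0$ holds. For every distribution of the observations, every $m,p,b,J,B$, and every event $E$ of the history with $\pi_m>0$, the vectors $\xi_1,\xi_2,\dots$ are i.i.d. $N(0,I_l)$ conditionally on $E$. Hence, under $Q_0$,*

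$$
\{W_m(rb)\}_{r\ge1}\overset d=\{W(u_{rb})\}_{r\ge1},
\qquad
Q_0(\Lambda_T<\infty)\le\alpha\quad\text{for every }T\le\infty .
$$

The only conservatism comes from inspecting $W$ on a grid. Any other monitoring rule calibrated for independent standard normal vectors can also be applied to the $\xi_r$, with its exact null distribution. The proof allows any scores that are symmetric functions of the reservoir, including scalar residuals.

### 3.3. Behavior under the Alternative

We now let $m\to\infty$ under the following condition.

**A2.** $b\to\infty$, $b/m\to0$ and $J\to\infty$.

**Theorem 3.2.** *Assume A1, A2, $B\ge1$ and $\pi_m\to1$. Under $H_0$,*

$$
\sup_{r\ge1}\frac{\|W_m(rb)-W_m^o(rb)\|}{u_{rb}^{\gamma}}\to0\quad\text{in probability}.
$$

*The same holds under every sequence of alternatives that is contiguous to such a null sequence.*

No rate is required of $\pi_m$, and one rerun per block suffices. To see which alternatives are covered, take a linear model with independent Gaussian errors of fixed variance. Let its coefficients change from $\beta_0$ to $\beta_1$ at $k^*=O(m)$, with $\mathbb E\{x^\top(\beta_1-\beta_0)\}^2=O(1/m)$. The Kullback–Leibler divergences between this law and the null law with coefficient $\beta_1$ are bounded over the infinite horizon. The two are therefore mutually contiguous, and selection consistency passes from $\beta_0$ to $\beta_1$. If A1 holds at $\beta_1$, the theorem applies, including when $k^*=0$.

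We next drop consistency. Put $X(s)=m^{-1/2}\sum_{m<i\le m+sm}\psi(Z_i)$ and $s_r=rb/m$.

**A3.** The change occurs at $k^*=\kappa m$, where $\kappa\ge0$ is fixed and, for simplicity, $k^*$ is a multiple of $b$. The observations remain independent. For a fixed $h\ne0$ and every $N>\kappa$, the log-likelihood ratio of the first $Nm$ monitoring observations is

$$
h^\top\{X(N)-X(\kappa)\}-\tfrac12\|h\|^2(N-\kappa)+o_P(1).
$$

For example, suppose that the errors are $N(0,\sigma^2)$, that $S$ contains the active variables, and that $\sigma$ and $C$ are fixed. A change of $\delta/\sqrt m$ in the coefficients on $S$ then satisfies A3 with $h=C^{1/2}\delta/\sigma$.

Let $Q_1$ be the alternative law conditional on $E$. The detector that discards the history has limiting drift $hI(s)$ at time $sm$, where

$$
I(s)=\int_\kappa^{\max(s,\kappa)}\frac{\kappa\,dt}{t(1+t)};
$$

this follows from Lemma A.1 with $B=0$. The oracle drift is $h(s-\kappa)_+/(1+s)$.

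To describe the gain from exchanges, let $\mu_r$ be the distribution of $X(s_r)$ over the admissible orderings of the first $m+rb$ observations. For $s_r>\kappa$, put $\theta_r=1-\kappa/s_r$ and

$$
\Delta_r=\frac{\int z\,e^{\theta_rh^\top z}\mu_r(dz)}{\int e^{\theta_rh^\top z}\mu_r(dz)}-\int z\,\mu_r(dz).
\tag{3.4}
$$

Convexity of the cumulant generating function gives $h^\top\Delta_r\ge0$.

**Theorem 3.3.** *Assume A1–A3, and let the selection rule be arbitrary. Put $v=h/\|h\|$.*

*(i) For every choice of $B$, every $s>\kappa$ and every $y>0$,*

$$
\limsup_{m\to\infty}Q_1\big\{v^\top W_m(sm)\le\tfrac12\|h\|I(s)-y\big\}\le5/y .
$$

*In particular, if $\kappa>0$, the lower limit of the conditional power of the open-ended procedure tends to one as $\|h\|\to\infty$, uniformly over selection rules.*

*(ii) If $B\pi_m\to\infty$, then under $Q_1$ the process*

$$
W_m(sm)-hI(s)-\frac bm\sum_{\kappa<s_r\le s}\frac{\Delta_r}{s_r(1+s_r)}
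$$

*converges weakly to $W(s/(1+s))$ on every interval $0\le s\le N$.*

Thus, with enough reruns, exchanges can only add signal in the direction of the change. The vector $\Delta_r$ is an integral of tilted covariance matrices of $\mu_r$, applied to $h$. It is a sequential counterpart of the leftover information of Fithian, Sun, and Taylor (2014).

**Remark 3.1.** One may instead run a separate monitor for each selected variable $j$, with $S=\{j\}$ and $E=\{j\in\hat S\}$. This monitors the marginal regression coefficient. By Theorem 3.1, the expected number of false alarms is at most $\alpha\,\mathbb E|\hat S|$. Theorem 3.2 applies to each variable whose own selection probability tends to one, however many spurious variables are selected with it.

## 4. THE COST OF SELECTION

Selection can be ignored over short horizons. Put $H_m=\log(1/\pi_m)$, and let

$$
M_T^o=u_T^{\gamma-1/2}\sup_{k\le T}\|W_m^o(k)\|_\infty/u_k^\gamma
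$$

be the unadjusted statistic, which is compared with $c_\alpha(\gamma)$.

**Theorem 4.1.** *Assume $H_0$, A1 and $H_m=o(m^{1/3})$. If $T\to\infty$ and $T(1+H_m)=o(m)$, then under $Q_0$,*

$$
M_T^o\overset d\to\sup_{0<t\le1}\|W(t)\|_\infty/t^\gamma .
$$

The following example shows that this order of the horizon is sharp. Let $x\sim N(0,I_p)$ and $Y=x^\top\beta+\varepsilon$, with $\varepsilon\sim N(0,1)$ independent of $x$. Select the first variable to enter the SCAD or LASSO path, namely the maximizer of $|\sum_{i\le m}x_{ij}Y_i|$, together with its sign. Let $S=\{1\}$, and let $E$ be the event that variable 1 is selected with a positive sign. If $\beta=0$, then $\pi_m=1/(2p)$.

**Theorem 4.2.** *In this example, let $p\to\infty$ with $\log p=o(m^{1/3})$.*

*(i) Suppose that $\beta=0$ throughout. If $T\log p/m\to c\in(0,\infty)$, then under $Q_0$,*

$$
M_T^o\overset d\to\sup_{0<t\le1}|W(t)-\sqrt{2c}\,t|/t^\gamma .
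$$

*If $T\log p/m\to\infty$, including when $T=\infty$, the conditional false alarm probability of the unadjusted procedure tends to one.*

*(ii) Let $\tau$ be any stopping rule whose false alarm probability given $E$ is at most $\alpha$ for every constant $\beta$. Suppose that the coefficient changes at $k^*=0$ from $0$ to $(\delta/\sqrt m,0,\dots,0)$, with $\delta$ fixed. Then $\limsup Q_1(\tau<\infty)\le\alpha$.*

By symmetry, the failure in (i) also holds unconditionally. Part (ii) shows that consistency cannot simply be removed from Theorem 3.2. It also shows that no procedure can improve, for all selection rules, on the trivial guarantee that Theorem 3.3(i) gives at $\kappa=0$.

## 5. CONCLUSION

For i.i.d. data, a model selected from the historical sample can be monitored indefinitely with a finite-sample conditional guarantee, whatever rule selected it. Selection consistency matters only for power. Under A1 and A2 it makes the exact procedure asymptotically as good as the oracle CUSUM against contiguous changes.

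The results have limits. The null hypothesis excludes serial dependence and drift in the covariates. The reruns require that all covariates used by the selection rule continue to be recorded. The power results concern local changes with fixed $l$, and Theorem 3.3(ii) needs many reruns when the selected model is improbable. Finite-sample power and the practical choice of $b$, $J$ and $B$ have not been studied here.

## APPENDIX: PROOFS OF THEOREMS

We write $\mathbb E_0$ and $\mathbb E_1$ for expectations under $Q_0$ and $Q_1$, and $K$ for constants that do not depend on $m$. Put $n_r=m+rb$, $\bar\psi_n=n^{-1}\sum_{i\le n}\psi(Z_i)$, and

$$
V_r=b^{-1/2}\sum_{n_{r-1}<i\le n_r}\psi(Z_i).
$$

We have $w_r^2=mb/(n_rn_{r-1})\le b/m$ and $\sum_rw_r^2=1$. Under $Q_0$ the monitoring observations are i.i.d. and independent of the history.

Besides Doob's and Bernstein's inequalities, we use four standard facts.

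**(F1)** If $S_k$ is a sum of $k$ independent centered variables with variances at most $\sigma^2$, and $g_k>0$ is nondecreasing, then $P(\max_{k\le n}|S_k|/g_k\ge y)\le\sigma^2y^{-2}\sum_{k\le n}g_k^{-2}$ (Hájek and Rényi 1955).

**(F2)** Consider centered populations of $n$ vectors with covariance tending to $I_l$ and bounded fourth moments. If $a\to\infty$ and $n-a\to\infty$, the sum of a simple random sample of size $a$, divided by $\{a(1-a/n)\}^{1/2}$, tends in law to $N(0,I_l)$ (Hájek 1960). For random populations that meet these conditions in probability, the conclusion holds in probability.

**(F3)** Convergence in the quadratic Wasserstein distance $d_2$ is equivalent to weak convergence together with convergence of second moments. The empirical law of an i.i.d. normal sample converges to the normal law in $d_2$, in mean square (Bickel and Freedman 1981, Section 8).

**(F4)** Suppose that the largest jump of a sequence of martingales started at zero tends to zero in mean, and that the quadratic variations converge in probability to a continuous deterministic function. Then the martingales converge weakly to the corresponding centered Gaussian process with independent increments (Ethier and Kurtz 1986, Theorem 7.1.4).

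### Proof of Theorem 3.1

Call the pair (acting history, reservoir) the *state*. We may assume that all sampling in Steps 2 and 3 is applied to sorted lists, so that it does not depend on the order of arrival. This does not change the law of the procedure.

We claim that under $Q_0$, both after Step 1 and after Step 3 of stage $r$,

$$
\text{the state has the law of }\big((Z_1,\dots,Z_m),\{Z_{m+1},\dots,Z_{n_r}\}\big).
\tag{A.1}
$$

This holds initially. Step 1 carries it from one stage to the next, because the new block is an independent i.i.d. sample.

For Step 3, condition on the multiset of all $n_r$ observations. Under $P$ their order is uniform, so under $Q_0$ it is uniform over the admissible orderings. Thus (A.1) says that, given the multiset, the state is the one induced by a uniform admissible ordering. Given the multiset, the $B$ proposals are independent of the current state. If one of them is admissible, the first such proposal is uniform over the admissible orderings. If none is, the conditional law of the state is unchanged. This proves (A.1).

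Let $\mathcal F_r$ be generated by the state after Step 1 of stage $r$, the observations after $n_r$, and all randomization from Step 3 of stage $r$ onward. These $\sigma$-fields decrease in $r$, and $\xi_j$ is $\mathcal F_r$-measurable for $j>r$.

By (A.1), the previous reservoir is an i.i.d. sample independent of the acting history. The new block is a further independent sample from the same law. Hence, given $\mathcal F_r$, block $r$ is a simple random sample from $\mathcal R_r$. The $J+1$ score sums in Step 2 are therefore conditionally i.i.d.

Now condition also on the $J+1$ normal vectors. The matching is equivariant under permutations of the score sums, so the index matched to block $r$ is uniform. A uniformly chosen member of an i.i.d. normal sample is normal. Thus $\xi_r\sim N(0,I_l)$ given $\mathcal F_r$, and $\xi_r$ is independent of $(\xi_j)_{j>r}$. Since this holds for every $r$, the $\xi_r$ are i.i.d.

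The Wiener law follows from (3.2). The level bound follows from (3.3) by Brownian scaling. $\square$

### Two representations of the detector

Let $\rho_r$ be $\sqrt b$ times the average of $\psi$ over $\mathcal R_r$.

**Lemma A.1.** *Under A1 and A2, for any $E$ and $B$,*

$$
\sup_{R\ge1}\Big\|W_m(Rb)-\sum_{r\le R}w_r(V_r-\rho_r)\Big\|\to0\quad\text{in }L^2(Q_0).
$$

*Proof.* We first show that $\mathbb E_0\|\xi_r-V_r\|^2\to0$ along any sequence with $m,r\to\infty$.

Let $\hat V_r$ be the fitted score sum of block $r$, and let $\nu_r$ be its law given $\mathcal F_r$. By (A.1), $\mathcal R_r$ is an i.i.d. sample. With probability tending to one, its fitted scores have mean zero and identity covariance, and their empirical fourth moment is $O_P(1)$. By (F2) and (F3), $d_2(\nu_r,N(0,I_l))\to0$ in probability.

By exchangeability, $\mathbb E_0(\|\xi_r-\hat V_r\|^2\mid\mathcal F_r)$ is the expected average cost of the optimal matching. Couple each score sum optimally with its own normal vector and apply the triangle inequality. The expected average cost is then at most

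$$
\{d_2(\nu_r,N(0,I_l))+2\omega_J\}^2,
$$

where $\omega_J\to0$ is the root mean square $d_2$ error of an empirical normal law of size $J+1$. Hence $\xi_r-\hat V_r\to0$ in probability.

The reservoir estimate of $D$ is consistent, and $\sqrt b$ times the error of its estimate of $\beta_S$ is $O_P(r^{-1/2})$. Thus $\hat V_r-V_r\to0$ in probability. Since $\xi_r$ and $V_r$ have bounded fourth moments, the first assertion follows.

Finally, $\mathbb E_0(V_r\mid\mathcal F_r)=\rho_r$ and $\mathbb E_0(\xi_r\mid\mathcal F_r)=0$. So the $\xi_r-V_r+\rho_r$ are reverse martingale differences, with second moments at most $\mathbb E_0\|\xi_r-V_r\|^2\le4l$. Doob's inequality bounds the mean square of the supremum by $K\sum_rw_r^2\,\mathbb E_0\|\xi_r-V_r\|^2$. This tends to zero because $\sum w_r^2=1$ and $\max w_r\to0$. $\square$

Let $\mathcal B_r$ be generated by the multiset of the first $n_r$ observations and by all later observations. Put $a_r=\mathbb E_0(V_r\mid\mathcal B_r)$. Exchangeability of the monitoring blocks gives

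$$
a_r=\mathbb E_0(V_1\mid\mathcal B_r)=\sqrt{b/m}\;\frac{\mathbb E_0\{X(s_r)\mid\mathcal B_r\}}{s_r}.
\tag{A.2}
$$

In particular, $(a_r)$ is a reverse martingale with $\mathbb E_0\|a_r\|^2\le l/r$.

**Lemma A.2.** *Assume A1, A2, $B\ge1$ and*

$$
f_m=\min\{(B\pi_m)^{-1},(1-\pi_m)/\pi_m\}\to0.
$$

*Then, for every fixed $N$,*

$$
\max_{R\le Nm/b}\Big\|W_m(Rb)-\sum_{r\le R}w_r(V_r-a_r)\Big\|\to0\quad\text{in }Q_0\text{-probability}.
$$

*Proof.* Given the data, a proposal at stage $r$ is admissible with probability $q_r=P(E\mid\mathcal B_r)$. All $B$ proposals therefore fail with probability

$$
\mathbb E_0(1-q_r)^B=\pi_m^{-1}\,\mathbb E\{q_r(1-q_r)^B\}\le f_m .
$$

Let $\rho_r'$ be the analogue of $\rho_r$ after Step 3. Let $\rho_r^*$ be the value it would take if proposals were continued until one was admissible. Then $Q_0(\rho_r'\ne\rho_r^*)\le f_m$, and both variables have second moment $l/r$. Given the data, the $\rho_r^*$ are independent with means $a_r$. For $r\ge2$,

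$$
\rho_r-a_r=\frac{V_r-\rho'_{r-1}}r+(\rho'_{r-1}-\rho^*_{r-1})+(\rho^*_{r-1}-a_{r-1})+(a_{r-1}-a_r).
$$

Multiply by $w_r$, sum over $2\le r\le R$, and maximize the norm over $R\le Nm/b$. The expectations of the four resulting terms are bounded as follows.

- The first is at most $K\sqrt{b/m}\log(m/b)$, by the triangle inequality.
- The second is at most $K\sqrt{f_mb/m}\sum_{r\le Nm/b}r^{-1/2}\le K\sqrt{f_m}$, by the Cauchy–Schwarz inequality.
- The third is at most $K\{(b/m)\log(m/b)\}^{1/2}$, by Doob's inequality conditionally on the data.
- The fourth is at most $K\sqrt{b/m}$, by Doob's inequality and $\sum_r\mathbb E_0\|a_{r-1}-a_r\|^2\le l$.

The term $r=1$ is $O_P(\sqrt{b/m})$. Lemma A.1 completes the proof. $\square$

### Proof of Theorem 3.2

Since $\pi_m\to1$, the total variation distance between $P$ and $Q_0$ tends to zero, and Lemma A.2 applies.

Put $G_r=r^{-1}\sum_{j\le r}V_j-\sqrt b\,\bar\psi_{n_r}$. Under $P$, we have $\mathbb E(G_r\mid\mathcal B_r)=0$ and $\mathbb E\|G_r\|^2\le l/r$. Therefore

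$$
\mathbb E_0\|a_r-\sqrt b\,\bar\psi_{n_r}\|
=\frac{\mathbb E\|\mathbb E(G_r1_E\mid\mathcal B_r)\|}{\pi_m}
=\frac{\mathbb E\|\mathbb E(G_r1_{E^c}\mid\mathcal B_r)\|}{\pi_m}
\le\frac{\sqrt{(1-\pi_m)l/r}}{\pi_m}.
$$

These bounds, multiplied by $w_r$ and summed over $r\le Nm/b$, tend to zero. Moreover,

$$
\sqrt m(\bar\psi_{n_r}-\bar\psi_{n_{r-1}})=\frac{\sqrt{mb}}{n_{r-1}}(V_r-\sqrt b\,\bar\psi_{n_r}),
\qquad
\frac{\sqrt{mb}}{n_{r-1}}=w_r\{1+O(b/m)\}.
$$

With $L_m(k)=\sqrt m(\bar\psi_{m+k}-\bar\psi_m)$, Lemma A.2 now gives

$$
\max_{rb\le Nm}\|W_m(rb)-L_m(rb)\|\to0\quad\text{in probability}.
\tag{A.3}
$$

We next treat the two ends of the time axis. We have

$$
\frac{L_m(k)}{u_k^\gamma}=\frac{\sum_{m<i\le m+k}\psi(Z_i)-k\bar\psi_m}{g(m,k,\gamma)},
\qquad
\sum_{k\le\epsilon m}g(m,k,\gamma)^{-2}\le\int_0^\epsilon\frac{dt}{t^{2\gamma}(1+t)^{2-2\gamma}} .
$$

The integral is finite for $\epsilon=\infty$ and vanishes as $\epsilon\to0$. Also $k/g(m,k,\gamma)=\sqrt m\,u_k^{1-\gamma}$. By (F1), the supremum of $\|L_m(k)\|/u_k^\gamma$ over $k\le\epsilon m$ is small in probability when $\epsilon$ is small. The same holds for $W_m$ by Theorem 3.1.

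For large $N$, the oscillation of $W_m$ over $k\ge Nm$ is small by Theorem 3.1. The oscillation of $L_m$ is small because $\bar\psi_n$ is a reverse martingale, which gives $\mathbb E\sup_{n\ge Nm}m\|\bar\psi_n\|^2\le4l/N$. Hence (A.3) holds with the weight $u_{rb}^{-\gamma}$ and over all $r$.

It remains to replace $L_m$ by $W_m^o$. Let hats denote historical estimates. Then

$$
\sum_{i=m+1}^{m+k}\hat\psi_{\rm hist}(Z_i)
=\hat D^{-1/2}\Big\{D^{1/2}\sum_{i=m+1}^{m+k}\psi(Z_i)-\sum_{i=m+1}^{m+k}x_{iS}x_{iS}^\top(\hat\beta_S-\beta_S)\Big\}.
\tag{A.4}
$$

Here $\hat\beta_S-\beta_S=\hat C^{-1}D^{1/2}\bar\psi_m$, and $\hat C$ and $\hat D$ are consistent. By (F1), the partial sums of $\psi(Z_i)$ and of $x_{iS}x_{iS}^\top-C$ are $O_P(g(m,k,\gamma))$ uniformly in $k$. It follows that $\sup_k\|W_m^o(k)-L_m(k)\|/u_k^\gamma\to0$ in probability.

This proves the statement under $H_0$. Convergence in probability is preserved under contiguity. $\square$

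### Proof of Theorem 3.3

Fix a horizon $N>\kappa$. Replace the postchange law by the exponential tilt with density proportional to $\exp(h^\top\psi/\sqrt m)$ relative to the prechange law. By A1 this is well defined for large $m$, and its log-likelihood ratio has the expansion in A3. The two likelihood ratios differ by $o_P(1)$ and converge in law to a variable of mean one, so they differ by $o(1)$ in $L^1$. Both involve only monitoring data, which are independent of $E$. We may therefore take $Q_1$ to be the tilted law.

On this horizon, $Q_1$ is contiguous to $Q_0$, and the likelihood ratio has bounded moments of every fixed order. Under $Q_0$, increments of $X$ have bounded exponential moments of every fixed order for large $m$. An increment over $t\le N$ units of time has $L^q$ norm at most $K_q\sqrt t$. None of these bounds involves $\pi_m$.

*Proof of (i).* Put $\zeta_r=\sqrt r\,v^\top\rho_r$ and $\eta_r=\|h\|\sqrt{(s_r-\kappa)_+}$. By (A.1), under $Q_0$ the variable $\zeta_r$ is a standardized sum of $rb$ i.i.d. terms. It is thus asymptotically standard normal, with bounded fourth moment. It depends only on the first $n_r$ observations and on the randomization. Let $\ell_r$ be the log-likelihood ratio of those observations.

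Take any sequence $r\le Nm/b$ along which $\eta_r\to\eta>0$. Under $Q_1$, $\ell_r$ tends in law to $N(\eta^2/2,\eta^2)$. For $z\ge0$,

$$
Q_1(\zeta_r>\eta+z)\le Q_1(\ell_r>\eta^2/2+\eta z)+e^{\eta^2/2+\eta z}Q_0(\zeta_r>\eta+z).
$$

Since $1-\Phi(t)\le\frac12e^{-t^2/2}$ for $t\ge0$, the upper limit of the right side is at most $e^{-z^2/2}$. The same bound holds when $\eta=0$, because the two laws of the first $n_r$ observations then merge in total variation. By the Cauchy–Schwarz inequality, $\mathbb E_1\zeta_r^2$ is bounded. Integrating over $z$ therefore gives

$$
\limsup_m\max_{r\le Nm/b}\mathbb E_1(\zeta_r-\eta_r)_+\le\int_0^\infty e^{-z^2/2}dz<1.26 .
$$

Now $w_r/\sqrt r=\{1+o(1)\}(b/m)s_r^{-1/2}(1+s_r)^{-1}$, and $\int_0^\infty t^{-1/2}(1+t)^{-1}dt<3.15$. Hence

$$
\sum_{s_r\le s}w_rv^\top\rho_r\le\|h\|\int_\kappa^s\frac{\sqrt{1-\kappa/t}}{1+t}\,dt+R_m+o(1),
$$

where $R_m\ge0$ and $\limsup\mathbb E_1R_m\le4$.

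Under $Q_1$, the sum $\sum_{s_r\le s}w_rv^\top V_r$ has mean $\|h\|\int_\kappa^s(1+t)^{-1}dt+o(1)$ and variance at most $1+o(1)$. Apply Lemma A.1 with contiguity, the inequality $1-\sqrt{1-x}\ge x/2$, and Markov's inequality. This gives the bound $5/y$.

The statement on power follows because $\|W_m\|_\infty\ge v^\top W_m/\sqrt l$, and $I(s)>0$ when $s>\kappa>0$.

*Proof of (ii).* Put $a_r^1=\mathbb E_1(V_r\mid\mathcal B_r)$. By Lemma A.2 and contiguity, uniformly in $s\le N$,

$$
W_m(sm)=\sum_{s_r\le s}w_r(V_r-a_r^1)+\sum_{s_r\le s}w_r(a_r^1-a_r)+o_{Q_1}(1).
\tag{A.5}
$$

The terms of the first sum are reverse martingale differences under $Q_1$. Let $r'$ be the number of blocks $j\le r$ on the same side of the change as block $r$. These blocks are exchangeable given $\mathcal B_r$, so $a_r^1$ is the conditional mean of the average of their $V_j$. Hence $\mathbb E_1\|a_r^1\|^2\le K(1/r'+b/m)$.

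It follows that the quadratic variation of the first sum is

$$
\sum_{s_r\le s}w_r^2V_rV_r^\top+o_P(1)\to\frac s{1+s}I_l .
$$

Its largest jump tends to zero in mean, since the $V_r$ have bounded fourth moments and $\sum w_r^4\le b/m$. By (F4), applied backward from time $N$, the first sum converges weakly to $W(s/(1+s))$.

Consider the second sum. For $s_r\le\kappa$ the likelihood ratio is $\mathcal B_r$-measurable, so $a_r^1=a_r$. For $s_r>\kappa$, put $A_r=X(s_r)-X(\kappa)$. Exchangeability and Bayes' formula give

$$
\sqrt{m/b}\;a_r^1=\frac1{s_r-\kappa}\,
\frac{\mathbb E_0(A_re^{h^\top A_r}\mid\mathcal B_r)}{\mathbb E_0(e^{h^\top A_r}\mid\mathcal B_r)} .
\tag{A.6}
$$

Write $A_r=\theta_rX(s_r)+U_r$. Let $\mathcal G_r$ be generated by $\mathcal B_r$ and the real history. Then $X(s_r)$ is $\mathcal G_r$-measurable. Given $\mathcal G_r$, under $Q_0$, $U_r$ is a normalized and centered sum over a simple random sample of the monitoring observations. By (F2), for $s_r\ge\kappa+\epsilon$ its conditional law approaches $N(0,\kappa\theta_rI_l)$. If $\kappa=0$, then $U_r=0$.

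The exponential moment bounds give uniform integrability. Hence, in $L^2(Q_0)$ and uniformly on $\kappa+\epsilon\le s_r\le N$,

$$
\mathbb E_0(e^{h^\top U_r}\mid\mathcal G_r)-e^{\kappa\theta_r\|h\|^2/2}\to0,
\qquad
\mathbb E_0(U_re^{h^\top U_r}\mid\mathcal G_r)-\kappa\theta_rh\,e^{\kappa\theta_r\|h\|^2/2}\to0 .
$$

Insert these into (A.6). The denominators are bounded away from zero in probability, because $1/\mathbb E_0(e^y\mid\mathcal B_r)\le\mathbb E_0(e^{-y}\mid\mathcal B_r)$ for any random variable $y$. The law of $X(s_r)$ given $\mathcal B_r$ under $Q_0$ is $\mu_r$, and $s_r-\kappa=\theta_rs_r$. With (A.2) and (3.4), we obtain

$$
\sqrt{m/b}\,(a_r^1-a_r)=\frac{\kappa h+\Delta_r}{s_r}+\varepsilon_r,
$$

where $\varepsilon_r\to0$ in probability, uniformly over that range of $r$.

The same bound on the denominators, with Hölder's inequality, shows that $\varepsilon_r$ has $L^2(Q_0)$ norm at most $K(s_r-\kappa)^{-1/2}$ for all $\kappa<s_r\le N$. This bound is integrable at $\kappa$. Letting $m\to\infty$ and then $\epsilon\to0$ gives $(b/m)\sum_r\mathbb E_0\|\varepsilon_r\|\to0$. By contiguity, the accumulated error also vanishes in $Q_1$-probability.

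Finally, $w_r\sqrt{b/m}=\{1+O(b/m)\}(b/m)/(1+s_r)$. The second sum in (A.5) is therefore the stated drift up to $o_{Q_1}(1)$, uniformly in $s\le N$. $\square$

### Proof of Theorem 4.1

For any event $F$, $Q_0(F)\le e^{H_m}P(F)$. Products of two sub-Gaussian variables are subexponential. Bernstein's inequality therefore gives, under $Q_0$,

$$
\|\hat C-C\|+\|\hat\beta_S-\beta_S\|=O_P\big(\{(1+H_m)/m\}^{1/2}\big).
$$

For a monomial of degree four in $(x_S,Y)$, truncate at $m^{2/3}$ and apply Bernstein's inequality. Its historical average deviates from its mean by more than $\epsilon$ with $P$-probability at most $\exp(-c_\epsilon m^{1/3})$, for large $m$. Since $H_m=o(m^{1/3})$, $\hat D$ is consistent under $Q_0$.

Because $T=o(m)$, the statistic $M_T^o$ is $1+o(1)$ times the maximum over $k\le T$ of the sup norm of (A.4) divided by $\sqrt T(k/T)^\gamma$. The first term of (A.4) yields $W(t)/t^\gamma$, by the invariance principle and, near $t=0$, by (F1). The second term contributes $O_P(\sqrt T\|\hat\beta_S-\beta_S\|)=o_P(1)$. $\square$

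### Proof of Theorem 4.2

Let $\mathbf X_j$ be the $j$th historical column and $\mathbf Y$ the historical response vector. Put $G=\mathbf X_1^\top\mathbf Y/\sqrt m$.

When $\beta=0$, the variables $\mathbf X_j^\top\mathbf Y/\|\mathbf Y\|$ are i.i.d. standard normal and independent of $\mathbf Y$. By symmetry, under $Q_0$ we have $G=M\|\mathbf Y\|/\sqrt m$, where $M$ is distributed as the largest of $p$ absolute standard normals and is independent of $\mathbf Y\sim N(0,I_m)$.

Let $t_p=\mathbb EM\sim\sqrt{2\log p}$. Then $M-t_p\to0$ in probability. By Gaussian concentration, $M-t_p$ and $\|\mathbf Y\|-\sqrt m$ are uniformly sub-Gaussian. Since $t_p=o(\sqrt m)$, it follows that

$$
G-t_p\to0\text{ in }Q_0\text{-probability},
\qquad
\limsup_m\mathbb E_0e^{y(G-t_p)}<\infty\ \text{ for each }y\in\mathbb R .
\tag{A.7}
$$

As in the preceding proof, $\hat C\to1$ and $\hat D\to1$ under $Q_0$.

*Proof of (i).* By (A.7), $\sqrt m\,\hat\beta_S=\{1+o_P(1)\}\sqrt{2\log p}$. If $T\log p/m\to c$, then $\sqrt T\hat\beta_S\to\sqrt{2c}$. The proof of Theorem 4.1 applies, except that the second term of (A.4) now contributes the drift $-\sqrt{2c}\,t$.

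If $T\log p/m\to\infty$, take $k=\min(T,m)$. By (A.4),

$$
W_m^o(k)=-\{1+o_P(1)\}u_k\sqrt{2\log p}+O_P(\sqrt{u_k}).
$$

Since $u_T\le2u_k$ and $u_k\log p\to\infty$, we get $M_T^o\to\infty$ in probability.

*Proof of (ii).* The likelihood ratio of the history under $\beta_1=(\delta/\sqrt m,0,\dots,0)$, relative to $\beta=0$, is $\exp(\delta G-\delta^2\hat C/2)$. By (A.7), this ratio divided by $\exp(\delta t_p-\delta^2/2)$ tends to one in $L^1(Q_0)$. The conditional laws of the history given $E$ under $\beta_1$ and under $0$ therefore merge in total variation.

The monitoring observations have the same law under the stated alternative as under the null hypothesis with constant coefficient $\beta_1$. In both cases they are independent of the history. So the two conditional laws of the entire infinite sequence also merge in total variation. Under that null hypothesis, $\tau$ is finite with conditional probability at most $\alpha$, and the claim follows. $\square$

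## REFERENCES

Bell, C. B., and K. A. Doksum. 1965. "Some New Distribution-Free Statistics." *Annals of Mathematical Statistics* 36:203–14.

Besag, J., and P. Clifford. 1989. "Generalized Monte Carlo Significance Tests." *Biometrika* 76:633–42.

Bhattacharyya, S., and A. Ramdas. 2026. "Optimal Distribution-Free Sequential Change Detection with Conformal Martingales." arXiv:2609.27179.

Bickel, P. J., and D. A. Freedman. 1981. "Some Asymptotic Theory for the Bootstrap." *Annals of Statistics* 9:1196–217.

Chu, C.-S., M. Stinchcombe, and H. White. 1996. "Monitoring Structural Change." *Econometrica* 64:1045–65.

Ciuperca, G. 2015. "Real Time Change-Point Detection in a Model by Adaptive LASSO and CUSUM." *Journal de la Société Française de Statistique* 156 (4):113–32.

Deb, N., and B. Sen. 2023. "Multivariate Rank-Based Distribution-Free Nonparametric Testing Using Measure Transportation." *Journal of the American Statistical Association* 118:192–207.

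Ethier, S. N., and T. G. Kurtz. 1986. *Markov Processes: Characterization and Convergence*. New York: Wiley.

Fan, J., and R. Li. 2001. "Variable Selection via Nonconcave Penalized Likelihood and Its Oracle Properties." *Journal of the American Statistical Association* 96:1348–60.

Fithian, W., D. Sun, and J. Taylor. 2014. "Optimal Inference after Model Selection." arXiv:1410.2597.

Hájek, J. 1960. "Limiting Distributions in Simple Random Sampling from a Finite Population." *Publications of the Mathematical Institute of the Hungarian Academy of Sciences* 5:361–74.

Hájek, J., and A. Rényi. 1955. "Generalization of an Inequality of Kolmogorov." *Acta Mathematica Academiae Scientiarum Hungaricae* 6:281–83.

Hawkins, D. M. 1987. "Self-Starting Cusum Charts for Location and Scale." *The Statistician* 36:299–316.

Horváth, L., M. Hušková, P. Kokoszka, and J. Steinebach. 2004. "Monitoring Changes in Linear Models." *Journal of Statistical Planning and Inference* 126:225–51.

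Jin, Y., and Z. Ren. 2024. "Confidence on the Focal: Conformal Prediction with Selection-Conditional Coverage." arXiv:2403.03868.

Lee, J. D., D. L. Sun, Y. Sun, and J. E. Taylor. 2016. "Exact Post-Selection Inference, with Application to the Lasso." *Annals of Statistics* 44:907–27.

Leeb, H., and B. M. Pötscher. 2008. "Sparse Estimators and the Oracle Property, or the Return of Hodges' Estimator." *Journal of Econometrics* 142:201–11.

Liu, S., J. Markovic-Voronov, and J. Taylor. 2022. "Black-Box Selective Inference via Bootstrapping." arXiv:2203.14504.

Lorden, G. 1971. "Procedures for Reacting to a Change in Distribution." *Annals of Mathematical Statistics* 42:1897–908.

Page, E. S. 1954. "Continuous Inspection Schemes." *Biometrika* 41:100–15.

"The Price of Anytime-Valid Coverage Given an Interim Selection." Preprint, arXiv:2612.47301.

Ratnasingam, S., and W. Ning. 2021. "Monitoring Sequential Structural Changes in Penalized High-Dimensional Linear Models." *Sequential Analysis*. doi:10.1080/07474946.2021.1940500.

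Tibshirani, R. 1996. "Regression Shrinkage and Selection via the Lasso." *Journal of the Royal Statistical Society, Series B* 58:267–88.

Vovk, V., A. Gammerman, and G. Shafer. 2005. *Algorithmic Learning in a Random World*. New York: Springer.
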